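# Anderson localization of almost all low-energy states in a class of heavy-tailed random conductance models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel proved that heavy-tailed i.i.d. conductances confine the first $k$ Dirichlet eigenvectors of the random conductance Laplacian to single sites. We prove a counterpart in infinite volume. For every dimension $d\ge3$ and every tail index $0<\gamma<1/(2d)$, we give explicit absolutely continuous conductance laws with the following property. The Laplacian on $\mathbb Z^d$ has pure point spectrum with exponentially decaying eigenvectors on an open set that carries asymptotically all of the density of states near zero, and almost all of these eigenvectors concentrate in single sites. The laws are special, since they cluster near a discrete set of values. However, every regularly varying tail of index $\gamma$ is asymptotically equal to the tail of one of them.

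## 1 Introduction

Let $w_{xy}=w_{yx}$ be positive i.i.d. conductances on the edges of $\mathbb Z^d$, and consider the operator
$$(Hf)(x)=-(\mathcal L^wf)(x)=\sum_{y\sim x}w_{xy}\bigl(f(x)-f(y)\bigr).$$
We want to understand its eigenvectors on the whole lattice at energies close to zero.

In a growing box, the first few Dirichlet eigenvectors are well understood. Suppose that $\mathbb P[w\le a]$ varies regularly at zero with index $\gamma$. For $\gamma>1/4$ they homogenize [FHS17]. For $\gamma<1/4$, under a regularity assumption, the $k$th one concentrates in the site of the $k$th minimum of $\pi_z=\sum_{x\sim z}w_{xz}$ [Fle16, Fle18]. These theorems concern energies that vanish as the box grows. They leave open whether the concentration reflects Anderson localization in infinite volume.

There are reasons to doubt that it does. Localization for acoustic operators is known near spectral edges other than zero [FK94]; see [CT25, AFJQU26] for high-contrast media and resonator crystals. Zero is different, because constants are harmonic. For $d\ge3$ the physics literature predicts extended low-frequency states [JSS83]. Duerinckx and Gloria [DG23] bound the spatial extent of low-energy eigenvectors from below in uniformly elliptic media, and they describe the spectral type near zero as unsettled. We know of no positive i.i.d. conductances in $d\ge3$ for which localization at arbitrarily low energies has been proved.

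In this paper we show that it occurs, and that it can affect asymptotically all low-energy states. Our result holds for $0<\gamma<1/(2d)$ and for the laws of Assumption 2.1 below. For these laws, single-site concentration extends from finitely many Dirichlet eigenvectors to a number proportional to the volume.

The mechanism is as follows. Solving the eigenvalue equation at a site $z$ leaves the potential $\lambda\pi_z/(\lambda-\pi_z)$ on its neighbors. This potential is repulsive if $\pi_z<\lambda$. If a density $\rho$ of sites have $\pi_z\approx\lambda-\lambda^2y$, they create a mass term $\rho/y$. For $y\ll\rho/\lambda$ this term exceeds $\lambda$, and waves cannot propagate. The surroundings shift each resonance by about $\lambda^2$, so we also need $y\gg1$. With $\rho\approx\lambda^{2d\gamma}$, this explains the restriction on $\gamma$. Such gaps are known from high-contrast homogenization [Zhi05].

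We spread the detunings $y$ over many dyadic scales. A typical trap then lies in the gap opened by the slightly deeper ones. The resulting margin is only logarithmic, and the fractional moment method [AM93, Aiz94] loses a logarithm. We reduce this loss by an arbitrarily large constant factor by successively eliminating nonresonant traps. This step is related to the renormalization of resonances in [Lev90] and to the Schur complement scheme of [IM16]. The passage to infinite volume follows [ASFH01, AENSS06, SW86].

### Model and main objects

For an edge $e=\{x,y\}$ let $b_e=\delta_x-\delta_y$, with either orientation, and let $r_e=1/w_e$. Then $H=\sum_ew_eb_eb_e^*$. Distances are measured in the maximum norm.

For a finite set $Q$, we write $H_Q$ for the restriction of $H$ with zero Dirichlet conditions, and $\partial Q$ for the outer vertex boundary. For $B_n=[-n,n]^d\cap\mathbb Z^d$ we abbreviate $H_n=H_{B_n}$ and $H_\infty=H$. The eigenvalues and normalized eigenvectors of $H_n$ are $\lambda_k^{(n)}$ and $\psi_k^{(n)}$.

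The distribution function of $\pi_0$ is $F_\pi$. The density of states measure is
$$N(\mathcal B)=\mathbb E\langle\delta_0,\mathbf 1_{\mathcal B}(H)\delta_0\rangle .$$
It is the weak limit of the expected eigenvalue counting measures of $H_n$, divided by $|B_n|$.

## 2 Main result

**Assumption 2.1.** Let $d\ge3$, $0<\gamma<1/(2d)$ and $0<\beta<1-2d\gamma$. The conductances are i.i.d. copies of $w=(1/v-Y)^{-1}$, where:

(a) We have $0<v\le4^{-1/(1-\beta)}$. Near zero, the distribution function $F_0$ of $v$ is comparable to a function that varies regularly with index $\gamma$.

(b) Every value of $v$ has the form $m2^{-k}$ with $m,k\in\mathbb N$ and $m\le C\log(1/v)$.

(c) Given $v$, an integer $J$ is uniform on $\{0,\dots,\lfloor\beta\log_2(1/v)\rfloor\}$. Given $v$ and $J$, the variable $Y$ is uniform on $[2^J,2^{J+1}]$.

The resistance $1/w$ then has a density bounded by one, and
$$v\le w\le2v\le\tfrac12,\qquad v^2Y\le w-v\le2v^2Y\le4v^{2-\beta}.\tag{2.1}$$

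**Remark 2.2.** The simplest example is $v=2^{-X}$ with a shifted geometric variable $X$. More generally, let $w^0>0$ have any distribution function that varies regularly at zero with index $\gamma$. Cap $w^0$ at the bound in (a), and let $v$ consist of its leading $\lceil\log_2\log_2(1/w^0)\rceil$ binary digits. Then $w/w^0\to1$ as $w^0\to0$, so $\mathbb P[w\le a]\sim\mathbb P[w^0\le a]$.

**Theorem.** *Under Assumption 2.1 there is a deterministic open set $\mathcal I\subset(0,\infty)$ with the following properties.*

*(i) Almost surely, the range of $\mathbf 1_{\mathcal I}(H)$ has an orthonormal basis of exponentially decaying eigenvectors of $H$.*

*(ii) Let $\varepsilon>0$. Given $\pi_0\le a$, with probability tending to one as $a\downarrow0$, the operator $H$ has an eigenvalue $\lambda\in\mathcal I$ with a normalized eigenvector $\psi$ such that*
$$\psi(0)^2\ge1-\varepsilon,\qquad|\lambda/\pi_0-1|\le\varepsilon .$$

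*(iii) The set $\mathcal I$ carries asymptotically all low-energy states:*
$$\lim_{a\downarrow0}\frac{N([0,a]\cap\mathcal I)}{N([0,a])}=1 .$$

**Corollary 2.3.** *Under Assumption 2.1, for every $\varepsilon>0$,*
$$\lim_{a\downarrow0}\limsup_{n\to\infty}\frac{\mathbb E\,\#\{k:\lambda_k^{(n)}\le a,\ \max_z\psi_k^{(n)}(z)^2<1-\varepsilon\}}{\mathbb E\,\#\{k:\lambda_k^{(n)}\le a\}}=0 .$$

Parts (i) and (ii) are proved in Section 4. Part (iii) and the corollary are proved in Section 5.

The set $\mathcal I$ that we construct has Lebesgue density zero at the origin, and we make no claim about the spectral type outside it. Our laws violate the condition $\mathbb P[w\le ab]\ge b\,\mathbb P[w\le a]$ assumed in [Fle18]. We do not expect the theorem to hold under that condition.

## 3 Auxiliary spectral problems

We first fix $\eta\in(0,\beta)$, then a small $c_0>0$, and then $c>0$ much smaller than $c_0$. Finally an energy scale $p$ tends to zero. Put
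$$\Lambda=\log(1/p),\qquad\vartheta=p^c,\qquad\rho=\rho(p)=F_0(p)^{2d}=p^{2d\gamma+o(1)} .$$

Constants $C$ depend only on $d$ and the law. We write $X\prec Y$ or $X=\tilde O(Y)$ if $|X|\le\Lambda^{C'}Y$, where $C'$ may also depend on the fixed parameters. For matrices this is meant entrywise. An event holds *with high probability* (w.h.p.) if it fails with probability $O(p^q)$ for every $q$. We intersect polynomially many such events without comment.

We use four standard facts.

- Regular variation gives $F_0(2a)\le CF_0(a)$ and $F_0(ta)\le Ct^{\gamma/2}F_0(a)$ for $t\le1$ and small $a$. Together with (2.1), this gives $F_\pi(a)\asymp\rho(a)$.
- Let $X_i$ be independent, with $|X_i|\le\alpha$ and $\sum\mathbb E|X_i|\le m$. By Bernstein's inequality, w.h.p.
$$\Bigl|\sum(X_i-\mathbb EX_i)\Bigr|\le\Lambda^2(\alpha+\sqrt{\alpha m}).\tag{3.1}$$
- The consequence $\sum|X_i|\prec\alpha+m$ persists if the dependency graph has degree $\prec1$. To see this, split the variables into independent families.
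- Let a symmetric $k\times k$ matrix $M$ have fixed off-diagonal entries and independent diagonal entries with densities at most $1/\omega$. The Wegner estimate [Weg81] states that
$$\mathbb P[\|M^{-1}\|\ge t]\le Ck/(\omega t).\tag{3.2}$$

### 3.1 Lines and good energies

The *pattern* of a site $z$ is the vector $(v_e)_{e\ni z}$. A pattern with sum $p$ is *typical* if its entries are at least $p/\Lambda$ and its probability is at least $\rho\Lambda^{-5d}$. The sum of a typical pattern is called a *line*.

**Lemma 3.1.** *(a) Given $\pi_0\le a$, with probability tending to one as $a\downarrow0$, the pattern of the origin is typical and has sum at least $a/\log(1/a)$.*

*(b) Let $p$ be a line, let $\sigma>0$ be fixed, and suppose that the sum of a pattern is within $p^{1+\sigma}$ of $p$. Then either the sum equals $p$ and all entries are $\succ p$, or the sum exceeds $p$ and some entry is at most $p^{1+\sigma}$. In particular, only $\tilde O(1)$ patterns have sum $p$.*

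*Proof.* (a) If $\pi_0\le a$, all entries are at most $a$. The probability that, in addition, one of them is below $a/\sqrt{\log(1/a)}$ is $o(\rho(a))$. By Assumption 2.1(b), only $O(\log^{4d}(1/a))$ patterns remain. The atypical ones among them have total probability $o(\rho(a))$.

(b) Order the entries as $v_1\ge\dots\ge v_{2d}$ and put $p_j=p-v_1-\dots-v_j$. Suppose that $v_1,\dots,v_j\succ p$. Then $p_j$ is an integer multiple of a power of two that is $\succ p$. Since $p_j\ge-p^{1+\sigma}$, either $p_j=0$ or $p_j$ is positive and $\succ p$. In the second case $j<2d$ and $v_{j+1}\ge(p_j-p^{1+\sigma})/2d\succ p$. By induction we reach some $j$ with $p_j=0$. The two alternatives are $j=2d$ and $j<2d$. ∎

Fix a line $p$ and a power of two $y\in[p^{-\eta},4p^{-\beta}]$. We consider energies $\lambda$ in the *window* $W=[p+p^2y,\,p+2p^2y)$. Put $\kappa^2=\rho/y$. Since $\beta<1-2d\gamma$, for small $c_0$ we have
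$$p^{1-2c_0}\le\kappa^2\le p^{\eta}.\tag{3.3}$$

A *trap* is a site $z$ whose pattern has sum $p$. Its *tuning edge* $e=\{z,x\}$ is the incident edge that maximizes $v_e^22^{J_e}$, with ties broken by a fixed rule. For this edge put
$$h=v_e^22^{J_e}/p^2,\qquad b=\delta_x-\delta_z,\qquad H^\circ=H-w_ebb^*,\qquad w^*=\lambda-(\pi_z-w_e).$$
The number $w^*$ does not depend on $Y_e$. By (2.1), $w^*=v_e+O(p^{2-\beta})=(1+o(1))v_e$, and
$$p^2h\le\pi_z-p\le8d\,p^2h .\tag{3.4}$$
Given the pattern, Assumption 2.1(c) yields, for all $t>0$,
$$\mathbb P\bigl[h\in[t,2t]\bigr]\le C/\Lambda,\qquad\mathbb P\bigl[h\le y/16d\bigr]\ge(\eta/2)^{2d}.\tag{3.5}$$

A *rectangle* is a lattice rectangle of diameter at most $\Lambda^2$. An edge is *very weak* if $v_e\le p^{\eta/4}$. A rectangle $Q$ is *simple* if the very weak edges touching it are exactly the edges of one trap in $Q$. We set
$$\Delta_Q=\operatorname{dist}\bigl(1/\lambda,\operatorname{spec}H_Q^{-1}\bigr).$$

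**Lemma 3.2.** *Let $p$ be any small number, and let $Q$ be a rectangle such that $H_Q$ has an eigenvalue at most $3p$. Then at least $2d$ edges touching $Q$ satisfy $v_e\prec p$. If only $2d$ edges touching $Q$ are very weak, they are the edges of one site $z\in Q$, and*
$$\|H_Q^{-1}-\delta_z\delta_z^*/\pi_z\|\prec p^{-\eta/4}.$$

*Proof.* The entry $H_Q^{-1}(x,x)$ is the effective resistance from $x$ to $Q^c$. For some $x$ it is at least $1/(3p|Q|)$. Hence every path from $x$ to $Q^c$ uses an edge with $v_e\prec p$. The sites that can be reached from $x$ without such edges form a subset of $Q$. Its edge boundary has at least $2d$ elements, with equality only for a single site $z$.

In the case of equality, every other site is joined to $Q^c$ by a straight path that avoids $z$. Its effective resistance is therefore $\prec p^{-\eta/4}$. The bound follows by block inversion with respect to $z$. ∎

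The first conclusion of the lemma has probability $\prec\rho$. Its intersection with the presence of a further very weak edge has probability $\prec\rho p^{\gamma\eta/8}$.

**Definition 3.3.** An energy $\lambda\in W$ is *good* if the following two conditions hold.

- **(G1)** $\sum_{Q\ni0}\mathbb E\bigl[\mathbf 1\{Q\text{ not simple}\}/(1+\Delta_Q)\bigr]<p^{c_0}\kappa^2$.
- **(G2)** Let $\pi^\pm$ be the values of $\pi_z$ when $Y_e$, for the tuning edge $e$, is at the endpoints of its dyadic interval. Given any pattern with sum $p$, the event $\min_\pm|\pi^\pm-\lambda|\le p^{2+2c_0}y$ has probability less than $p^{c_0}$.

**Lemma 3.4.** *For small $c_0$, the good energies form a relatively open subset of $W$ of measure $(1-o(1))|W|$.*

*Proof.* Both left-hand sides are upper semicontinuous in $\lambda$, which gives openness. The probability in (G2) has average at most $4p^{2c_0}$ over $W$. Markov's inequality and a union bound over the $\tilde O(1)$ patterns settle (G2).

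For (G1), put $\sigma=(1-\beta)/2$ and distinguish three cases for a non-simple $Q$.

1. If $H_Q$ has no eigenvalue at most $3p$, then $\Delta_Q\ge1/(2p)$. This contributes $\tilde O(p)$.
2. If it has one, but $H_Q^{-1}$ has none within $p^{\sigma-1}$ of $1/p$, then $\Delta_Q\ge p^{\sigma-1}/2$. This contributes $\tilde O(\rho p^{1-\sigma})\prec\kappa^2p^\sigma$.
3. Otherwise, Lemma 3.2 gives either a further very weak edge, or a site whose pattern has sum within $p^{1+\sigma/2}$ of $p$. That sum differs from $p$ because $Q$ is not simple, so Lemma 3.1(b) provides an entry at most $p^{1+\sigma/2}$. This case thus has probability $\prec\rho(p^{\gamma\eta/8}+p^{\gamma\sigma/4})$. For every fixed environment, the average of $1/(1+\Delta_Q)$ over $W$ is $\prec1/y$.

Hence, for small $c_0$, the left-hand side of (G1) has average $\prec p^{2c_0}\kappa^2$. Markov's inequality finishes the proof. ∎

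Let $\ell=\Lambda^{C_1}/\kappa$, where $C_1$ is fixed in Lemma 3.7, and let $L=\lceil\Lambda^2\ell\rceil$. By (3.3), $L\le p^{-1/2}$. In the rest of this section $H$ acts on the discrete torus of side $L$. Our goal is the following statement, which is uniform in the line, the window and the energy.

**Proposition 3.5.** *Let $\lambda$ be good.*

*(a) W.h.p., $|(H-\lambda)^{-1}(x,x')|\le\exp(\Lambda^{7/4}-|x-x'|/\ell)$ for all $x,x'$.*

*(b) Let $\varepsilon>0$. Condition on a typical pattern with sum $p$ at the origin and on the variables $J$ of its edges. For small $p$, with probability at least $1-\varepsilon$, the vector $\psi_\lambda=w^*(H^\circ-\lambda)^{-1}b$ satisfies*
$$\|\psi_\lambda-\delta_0\|_2\le\varepsilon,\qquad|\langle b,\psi_\lambda\rangle+1|\le p^{1-\eta/2}.$$

### 3.2 Cells and the effective operator

Call an edge *weak* if $v_e\le\Lambda^{-4d/\gamma}$. This has probability at most $\Lambda^{-3d}$. So w.h.p. no cube of side $\Lambda^2$ contains more than $\Lambda$ weak edges.

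Regard the weak edges as rectangles. As long as two rectangles are within distance three, replace them by the smallest rectangle containing both. A rectangle built from $j$ edges has diameter at most $4j$, and one merger at most doubles the largest $j$. Hence $j$ never exceeds $\Lambda$. We call the final rectangles *cells*, and we represent each cell by one of its sites.

Let $\mathscr D$ be the complement of the cells, and let $H^{\mathscr D}$ be the Laplacian formed by the edges inside $\mathscr D$. Extend a function $f$ on $\mathscr D$ to $\bar f$ by assigning to each cell $Q$ the value of $f$ at one site of $\partial Q$. The layer around a cell is connected and has no weak edge. Therefore, for every cube $B$ and $x_0\in B$,
$$\sum_e\langle b_e,\bar f\rangle^2\prec\langle f,H^{\mathscr D}f\rangle,\qquad\sum_{x\in B}\bar f(x)^2\le C|B|\Bigl(\bar f(x_0)^2+\sum_{e\subset B}\langle b_e,\bar f\rangle^2\Bigr).\tag{3.6}$$
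The second bound holds because effective resistances in a cube are bounded for $d\ge3$.

A family of points has *density* $\varrho$ if every ball of radius $r\ge1$ contains $\tilde O(1+\varrho r^d)$ of them. Since $L\prec1/\kappa$, such a family satisfies, for all $x$ and $R\ge1$,
$$\sum_j(R+|x-j|)^{2-d}\prec R^{2-d}+\varrho\kappa^{-2}.\tag{3.7}$$
W.h.p. the traps have density $\rho$. A given site is a trap with no other weak edge within distance $2\Lambda^2$ with probability $\succ\rho$. So w.h.p. every cube of a suitable side $\tilde O(\rho^{-1/d})$ contains a simple cell together with its boundary.

**Non-simple cells.** Put $\tau_0=1/\vartheta$. A non-simple cell is *resonant* if $\Delta_Q\le2\tau_0$ when each $Y_e$ is replaced by $\lfloor Y_e\rfloor$. This rounding changes $H_Q^{-1}$ by $\tilde O(1)$, because the entries of $\partial H_Q^{-1}/\partial r_e$ are products of two unit currents.

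Thus resonant cells have $\Delta_Q\le3\tau_0$, and the other non-simple cells have $\Delta_Q\ge\tau_0$. Apply (G1) and concentration to sums over all rectangles. W.h.p. the resonant cells have density $\vartheta\kappa^2$, and for all $x$,
$$\sum_{Q\text{ non-simple, not resonant}}(1+|x-Q|)^{2-d}/\Delta_Q\prec\vartheta .\tag{3.8}$$

Let $\mathcal F$ be the $\sigma$-field generated by the following data:

- all $v_e$;
- all $\lfloor Y_e\rfloor$, except on the edges of traps in simple cells;
- all $Y_e$, except on those edges and on the edges touching resonant cells.

The preceding events are $\mathcal F$-measurable, and we work on them from now on.

**Simple cells.** Let $Q$ be a simple cell with trap $z$ and tuning edge $e$. Put
$$u=(w^*/\lambda)b,\qquad\tilde r=(w^*/\lambda)^2r_e,\qquad A^\circ=H^\circ-\lambda,$$
so that $w_ebb^*=uu^*/\tilde r$. The appendix shows that
$$\begin{aligned}\lambda(A_Q^\circ)^{-1}u&=\delta_z+\tilde O(p^{1-\eta/4}),\\ \phi_Q:=-A^\circ_{\partial Q,Q}(A^\circ_Q)^{-1}u&=\phi_Q^0+\tilde O(p^{c_0}),\\ D_Q:=\tilde r+\langle u,(A^\circ_Q)^{-1}u\rangle&=\frac{w^*}{w_e}\,\frac{\lambda-\pi_z}{\lambda^2}+\tilde O(p^{-\eta/4}),\end{aligned}\tag{3.9}$$
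where $\phi_Q^0$ is an $\mathcal F$-measurable probability vector on $\partial Q$. Given $J_e$ and the variables of all other edges, $D_Q$ is uniform on an interval $I_Q$ of length $(1+o(1))h$. We call $Q$

- *clean* if $D_Q\in[-\tau_0,\tau_0]\subset I_Q$;
- *borderline* if $I_Q$ has an endpoint in $[-\tau_0,\tau_0]$ and $|D_Q|\le2\tau_0$;
- *passive* otherwise.

Put $\xi_Q=\mathbf 1\{Q\text{ passive}\}/D_Q$ and $V_Q=\mathbb E[\xi_Q\mid\mathcal F]$. Given $\mathcal F$, different simple cells are independent, and $|\xi_Q|\le\vartheta$.

**Lemma 3.6.** *For small $c_0$ there is $C_\eta\ge1$, independent of $c$, such that, given $\mathcal F$,*
$$V_Q\ge\frac1{C_\eta y},\qquad\mathbb E|\xi_Q|\le\frac{C_\eta}y,\qquad\mathbb P[\text{clean}]\le\frac{C_\eta\tau_0}{\Lambda}V_Q,\qquad\mathbb P[\text{borderline}]\le\frac{Cp^{c_0}\tau_0}y .$$

*Proof.* We use (3.4), (3.5) and (3.9).

If $h\le y/16d$, then $D_Q\in[y/3,3y]$. This case contributes at least $(\eta/2)^{2d}/(3y)$ to $V_Q$. If $h\ge4y$, then $D_Q\le-h/3$. This case contributes at most $C/(\Lambda y)$ to $\mathbb E|\xi_Q|$.

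The remaining case has probability at most $C/\Lambda$. In it, $I_Q\subset[-Cy,Cy]$ and $|I_Q|\ge y/C$. So the average of $|\xi_Q|$ over $I_Q$ is at most $C\Lambda/y$, and $Q$ is not passive with conditional probability at most $C\tau_0/y$.

By (G2), outside an event of probability $p^{c_0}$, both endpoints $D_\pm$ of $I_Q$ have modulus at least $p^{2c_0}y/2$. Then $Q$ is not borderline, and the average of $\xi_Q$ is
$$|I_Q|^{-1}\log|D_+/D_-|=O\bigl((1+c_0\Lambda)/y\bigr).$$
Altogether $yV_Q\ge(\eta/2)^{2d}/3-Cc_0-o(1)$, and all four claims follow. ∎

The *active* edges are the tuning edges of clean and borderline cells, and all edges touching resonant cells. For the latter we put $u=b_e$ and $\tilde r=r_e$. Then
$$H-\lambda=A+\sum_{i\text{ active}}u_iu_i^*/\tilde r_i ,$$
where $A$ does not involve the active conductances. Let $S$ be the Schur complement of $A$ on $\mathscr D$, and let $\Pi f=f|_{\mathscr D}-\sum_QA_{\partial Q,Q}A_Q^{-1}f|_Q$. Block inversion gives
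$$A^{-1}=\bigoplus_QA_Q^{-1}+\Pi^*S^{-1}\Pi .\tag{3.10}$$

Let $m_Q$ be $0$ for resonant cells, $|\xi_Q|$ for simple cells, and $1/\Delta_Q$ for the others. The appendix shows that
$$\|A_Q^{-1}\|\le p^{-C},\qquad\lambda\|A_Q^{-1}A_{Q,\partial Q}\|\prec p+m_Q,\tag{3.11}$$
and that $S=H^{\mathscr D}-\lambda+\sum_QS_Q$, where $S_Q$ acts on $\partial Q$ and
$$S_Q=\begin{cases}0&Q\text{ resonant},\\ \mathcal L_Q+\xi_Q\phi_Q\phi_Q^*+\tilde O(p)&Q\text{ simple},\\ \mathcal L_Q+\tilde O(1/\Delta_Q)&\text{otherwise}.\end{cases}\tag{3.12}$$
Here $\mathcal L_Q$ is an $\mathcal F$-measurable Laplacian on $\partial Q$ with nonnegative conductances, whose sum at each site is at most one. For resonant cells we set $\mathcal L_Q=0$.

We compare $S$ with an operator that generates a killed random walk:
$$S_0=H^{\mathscr D}+\sum_Q\mathcal L_Q+\operatorname{diag}V,\qquad V=\sum_{Q\text{ simple}}V_Q\phi_Q^0,\qquad G_0=S_0^{-1}.$$

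**Lemma 3.7.** *We have $G_0\ge0$, $G_0V=1$ and $G_0(x,x')\prec(1+|x-x'|)^{2-d}$. If $C_1$ is large, then $G_0(x,x')\le e^{-\Lambda^3}$ for $|x-x'|\ge\ell/2$.*

*Proof.* Cover the torus, with bounded overlap, by cubes of volume $\tilde O(1/\rho)$ that each contain a site with $V\succ1/y$. Then (3.6) gives $\langle f,S_0f\rangle\succ\kappa^2\|f\|_2^2$. Positivity of $G_0$ follows from the Markov property, and $S_0\mathbf 1=V$.

Let $\mathcal E$ be the Dirichlet form of $S_0-\operatorname{diag}V$. The Nash inequality on the torus and (3.6) give
$$\|f\|_2^{2+4/d}\le C_N\bigl(\mathcal E(f)+L^{-2}\|f\|_2^2\bigr)\|f\|_1^{4/d},\qquad C_N\prec1 .$$
By [CKS87, Theorem 3.25], this inequality implies that the heat kernel is at most
$$C(C_N/t)^{d/2}\exp\bigl(t/L^2-|\varphi(x)-\varphi(x')|+2t\,\Gamma(\varphi)^2\bigr)$$
for every function $\varphi$. Here $\Gamma(\varphi)^2$ is the supremum of $e^{\mp2\varphi}$ times the carré du champ of $e^{\pm\varphi}$.

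The jumps have length at most $2\Lambda^2$ and total rate at most $2d$. The choice $\varphi=|x-\cdot|/(\Lambda^2\sqrt t)$ therefore gives
$$e^{-tS_0}(x,x')\prec t^{-d/2}\exp\bigl(-|x-x'|/(\Lambda^2\sqrt t)\bigr),\qquad1\le t\le L^2 .$$
For $t\le1$ the heat kernel is at most $e^{2d}$ times its value at time one. By the spectral gap, there is $t_0\prec\kappa^{-2}$, independent of $C_1$, such that the times $t\ge t_0$ contribute at most $e^{-2\Lambda^3}$ to $G_0$. Choose $C_1$ with $\ell\ge\Lambda^6\sqrt{t_0}$ and integrate over $t$. ∎

For $1\le R\le\vartheta\ell$ and a matrix $P$ whose indices are located on the torus, define
$$g_R(x,x')=(R+|x-x'|)^{2-d}e^{-|x-x'|/\ell},\qquad[P]_R=\max_x\sum_{j,l}(R+|x-j|)^{2-d}|P_{jl}| .$$
Since $g_R\ge e^{-2\Lambda^2}$, Lemma 3.7 gives $G_0\prec g_1$. For $|j-l|\prec R$, the triangle inequality gives
$$g_R(x,j)\,g_R(l,x')\prec g_R(x,x')\bigl[(R+|x-j|)^{2-d}+(R+|x'-j|)^{2-d}\bigr].\tag{3.13}$$

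**Lemma 3.8.** *Let $P$ have range $\tilde O(R)$. Suppose that $M\prec g_R$, $[P]_R\prec1$ and $MPM\prec\vartheta^{1/2}g_R$. Then $1+PM$ is invertible and*
$$M(1+PM)^{-1}-M\prec\vartheta^{1/2}g_R .$$

*Proof.* By (3.13), $g_R|P|g_R\prec g_R$. In the product $M(PM)^j$, group the factors into $\lceil j/2\rceil$ copies of $MPM$. Its entries are then at most $\Lambda^{C'j}\vartheta^{j/4}g_R$. So the Neumann series converges, and the terms with $j\ge1$ sum to $\tilde O(\vartheta^{1/2}g_R)$. ∎

**Lemma 3.9.** *W.h.p., $S^{-1}-G_0\prec\vartheta^{1/2}g_1$, and $\sum_Qm_Q(1+|x-Q|)^{2-d}\prec1$ for all $x$.*

*Proof.* The second claim follows from (3.7), (3.8), Lemma 3.6 and concentration. For the first, write $S-S_0=P_1+P_2+P_3$ with
$$P_2=\sum_{Q\text{ simple}}(\xi_Q-V_Q)\phi_Q^0\phi_Q^{0*},\qquad P_3=\sum_{Q\text{ simple}}V_Q\bigl(\phi_Q^0\phi_Q^{0*}-\operatorname{diag}\phi_Q^0\bigr).$$
Then $[P_2]_1+[P_3]_1\prec1$. By (3.3), (3.8), (3.9) and (3.12), we have $[P_1]_1\prec\vartheta$, and hence $G_0P_1G_0\prec\vartheta g_1$.

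Given $\mathcal F$, the entry $G_0P_2G_0(x,x')$ is a sum of independent centered terms. By (3.13), each term is $\prec\vartheta g_1(x,x')$, and the expectations of their moduli sum to $\tilde O(g_1(x,x'))$. So (3.1) gives $G_0P_2G_0\prec\vartheta^{1/2}g_1$.

For $P_3$, put $f=G_0(x,\cdot)$ and $f'=G_0(x',\cdot)$. Then
$$G_0P_3G_0(x,x')=-\sum_QV_Q\operatorname{Cov}_{\phi_Q^0}(f,f').$$
If $|x-x'|>2\ell$, this is negligible by Lemma 3.7. Otherwise $L^{2-d}\prec g_1(x,x')$. By (3.13), the cells within distance $\vartheta L$ of $x$ or $x'$ contribute
$$\tilde O\bigl(y^{-1}(1+\rho\vartheta^2L^2)\bigr)g_1(x,x')\prec\vartheta g_1(x,x').$$
On the boundaries of the other cells, $f$ and $f'$ are at most some $m\prec(\vartheta L)^{2-d}$. Since the layer around each cell is connected,
$$\sum_Q\operatorname{Var}_{\phi_Q^0}(f\wedge m)\prec\langle f\wedge m,S_0(f\wedge m)\rangle\le\langle f\wedge m,S_0f\rangle\le m ,$$
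and likewise for $f'$. By Cauchy–Schwarz, these cells contribute $\tilde O(m/y)\prec\vartheta L^{2-d}$. Now apply Lemma 3.8 with $M=G_0$ and $R=1$. ∎

### 3.3 Thinning the resonances

Let $X_0$ be the set of active edges, each located at its cell. Define a matrix on $X_0$ by
$$K_{ij}=\tilde r_i\delta_{ij}+\langle u_i,A^{-1}u_j\rangle .$$
The Woodbury formula reads
$$(H-\lambda)^{-1}=A^{-1}-\sum_{i,j}A^{-1}u_i\,(K^{-1})_{ij}\,u_j^*A^{-1}.\tag{3.14}$$
By (3.10), $K_{ij}=\langle\Pi u_i,S^{-1}\Pi u_j\rangle$ for edges of different cells. For an active tuning edge, $\Pi u_i=\phi_Q$ and $K_{ii}=D_Q+\tilde O(1)$; we then write $\phi_i^0=\phi_Q^0$.

Reveal the types of all cells, all $J_e$, and all conductances except the active ones. The diagonal entries of $K$ are now independent and uniform on intervals, and the other entries are known.

We reduce the index set in boundedly many steps. Put
$$\tau_k=\vartheta^{k-1},\qquad\omega_k=\min(1,\tau_k),\qquad R_k^{2-d}=\vartheta\tau_{k+1}.$$
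Let $k_*$ be the first $k$ with $\kappa R_k>\vartheta^{d+1}$. Then $1\le k_*\le C/c$ and $\kappa R_{k_*}\le\vartheta^d$. Moreover,
$$\kappa^2\tau_k(R_{k+1}/\vartheta)^d\le1\quad(k<k_*),\qquad\kappa^{2-d}\tau_{k_*}\le\vartheta^{d-d^2}.\tag{3.15}$$

At stage $k$ we have a set $X_k\subset X_0$ and the Schur complement $K^{(k)}$ of $K$ on $X_k$. The *blocks* are the components of $X_k$ when indices within distance $R_k$ are linked. An index is *clean* if it comes from a clean cell and has formed a block by itself at every stage so far. Otherwise it is *dirty*.

**Lemma 3.10.** *W.h.p. one can construct $X_0\supset\dots\supset X_{k_*}$ as follows. Given the information revealed up to stage $k$, the off-diagonal entries of $K^{(k)}$ are known, its diagonal entries are independent and uniform on intervals, and:*

- **(P1)** *$X_k$ has density $\kappa^2\tau_k$, the dirty indices have density $\vartheta\kappa^2\omega_k$, and every block has $\tilde O(1)$ elements.*
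- **(P2)** *The interval of a clean index is $[-\tau_k,\tau_k]$ shifted by $\tilde O(\vartheta\tau_k)$. That of a dirty index has length at least $\omega_k/2$.*
- **(P3)** *If $i,j$ lie in different blocks, then $K^{(k)}_{ij}\prec g_1(i,j)$. If both are clean, then $K_{ij}^{(k)}-\langle\phi_i^0,G_0\phi_j^0\rangle\prec\vartheta^{1/2}g_1(i,j)$.*
- **(P4)** *For every $x\in\mathscr D$, the sum of $(G_0\phi_j^0)(x)$ over the clean $j$ with $|x-j|\ge R_{k_*}/2$ is at most $(C_\eta+o(1))\tau_k/\Lambda$.*

*Proof. Stage 0.* Lemma 3.6 and concentration give the density of $X_0$. They also give density $\vartheta\kappa^2$ for the borderline cells, and we already have this density for the resonant ones.

By (3.15), a ball of radius $R_0/\vartheta$ contains $\tilde O(1)$ indices. So blocks have $\tilde O(1)$ elements and diameter $\tilde O(R_0)$. Each trap has $\tilde O(1)$ traps within distance $R_0$. Hence linked pairs of clean cells have density $\rho(\tau_0/y)^2\le\vartheta\kappa^2$. This proves (P1).

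Properties (P2) and (P3) follow from the definitions, (3.9) and Lemma 3.9. Given $\mathcal F$, the sum in (P4) has mean at most
$$C_\eta\tau_0\Lambda^{-1}(G_0V)(x)=C_\eta\tau_0/\Lambda .$$
Its terms are $\prec R_{k_*}^{2-d}=\vartheta^2\tau_{k_*}$, so (3.1) gives (P4).

*From $k$ to $k+1$.* We keep a clean index if $|K^{(k)}_{ii}|\le\tau_{k+1}$. This has probability exactly $\vartheta$.

For a dirty block $Z$, cut each interval into pieces with lengths in $[\tau_{k+1}/2,\tau_{k+1}]$ and reveal which pieces occur. We keep $Z$ if $K^{(k)}_{ZZ}$, with its diagonal entries replaced by the midpoints of these pieces, has an eigenvalue in $[-2\tau_{k+1},2\tau_{k+1}]$. By (3.2), this has probability $\prec\tau_{k+1}/\omega_k$.

We reveal and eliminate all blocks that are not kept. Put $P_Z=(K_{ZZ}^{(k)})^{-1}$ for eliminated blocks and $P_Z=0$ for kept ones. These matrices are independent, and $\|P_Z\|\le1/\tau_{k+1}$. By (P2) and (3.2),
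$$\mathbb E|P_Z|\prec1/\tau_k,\quad|\mathbb EP_Z|\prec\vartheta/\tau_k\quad\text{(clean)},\qquad\qquad\mathbb E\|P_Z\|\prec1/\omega_k\quad\text{(dirty)}.$$

Let $P=\bigoplus P_Z$, and let $M$ be $K^{(k)}$ with its diagonal blocks set to zero. Distinct blocks are more than $R_k$ apart, so $M\prec g_{R_k}$. Also $R_k^{2-d}\|P_Z\|\le\vartheta$.

By (P1), (3.7) and concentration, w.h.p. the clean blocks contribute $\tilde O(1)$ to $[P]_{R_k}$ and the dirty ones contribute $\tilde O(\vartheta)$. The means of the clean blocks also contribute $\tilde O(\vartheta)$. Applying (3.1) and (3.13) to the centered clean terms, we obtain $MPM\prec\vartheta^{1/2}g_{R_k}$.

On the kept indices,
$$K^{(k+1)}=K^{(k)}+\bigl(M(1+PM)^{-1}-M\bigr).$$
The correction does not depend on the diagonal entries of the kept indices. By Lemma 3.8 it is $\prec\vartheta^{1/2}g_{R_k}$. This gives (P3). It also gives (P2), because $R_k^{2-d}=\vartheta\tau_{k+1}$. Property (P4) follows from (3.1) as at stage 0.

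It remains to check (P1). By concentration, the kept indices have density $\kappa^2\tau_{k+1}$ and the kept dirty ones have density $\vartheta\kappa^2\tau_{k+1}$. By (3.15), a ball of radius $R_{k+1}/\vartheta$ contains $\tilde O(1)$ points of $X_k$. So the new blocks have $\tilde O(1)$ elements. For the same reason, a clean index is kept together with another clean index within distance $R_{k+1}$ with probability $\prec\vartheta^2$. Such pairs have density $\vartheta^2\kappa^2\tau_k=\vartheta\kappa^2\tau_{k+1}$. Every new dirty block contains such a pair or an old dirty index. Since $\omega_{k+1}=\tau_{k+1}$, this proves (P1). ∎

*Proof of Proposition 3.5.* (a) Write $K_*=K^{(k_*)}$ and $\tau=\tau_{k_*}$. By (P1) and (3.15), at most $\vartheta^{-d^2}$ indices remain. Choose
$$s=1-\frac1{c\Lambda},\qquad\text{so that}\quad|X_{k_*}|^{1-s}\le e^{d^2}.$$

Average over the diagonal entries of one block $Z$, with all other entries fixed. By a Schur complement and (P2), we get $\mathbb E\|(K_*^{-1})_{ZZ}\|^s\le\nu_Z$. Here $\nu_Z=\tau^{-s}/(1-s)=c\Lambda\tau^{-s}$ for clean blocks, and $\nu_Z\prec\tau^{-s}$ for dirty ones by (3.2). The same bounds hold after deleting other blocks.

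Represent each block by one of its points, and define, for $Z\ne Z'$,
$$\Gamma(Z,Z')=\|(K_*)_{ZZ'}\|^s\,e^{s|Z-Z'|/\ell}\,\nu_{Z'} .$$
For a clean $i$, properties (P1), (P3), (P4) and Lemma 3.7 give
$$\sum_{j\ne i\text{ clean}}|(K_*)_{ij}|\,e^{|i-j|/\ell}\le2C_\eta\tau/\Lambda .$$
By Hölder's inequality, the sum of $\Gamma$ from a clean block to all clean blocks is at most
$$c\Lambda\,e^{d^2}(2C_\eta/\Lambda)^s\le\zeta:=3e^{d^2}C_\eta c .$$
The two factors $\Lambda$ cancel, and $\zeta$ can be made as small as we wish by the choice of $c$. We require $\zeta\le1/4$.

In the same way, (P1), (P3) and (3.7) show that the sum from any block to all dirty blocks is $\prec\vartheta$, and the sum from a dirty block to all clean ones is $\prec1$. Give clean blocks the weight $1$ and dirty blocks the weight $\vartheta^{-1/2}$. Then $\Gamma$ multiplies this weight function by at most $2\zeta$.

For $Z\ne Z'$ we have
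$$(K_*^{-1})_{ZZ'}=-(K_*^{-1})_{ZZ}\sum_{Z''\ne Z}(K_*)_{ZZ''}\bigl((K_*^{\setminus Z})^{-1}\bigr)_{Z''Z'},$$
where $K_*^{\setminus Z}$ has the block $Z$ deleted. Only the first factor depends on the diagonal entries in $Z$. Iteration gives
$$\mathbb E\|(K_*^{-1})_{ZZ'}\|^se^{s|Z-Z'|/\ell}\le\nu_Z\sum_{m\ge0}\Gamma^m(Z,Z')\le p^{-C}.$$
By Markov's inequality, w.h.p. the entries of $K_*^{-1}$ are bounded by $\exp(O(\Lambda^{3/2})-|i-j|/\ell)$.

Bounds of this form are preserved by boundedly many sums and products. At each elimination step they hold for $M$, and for the inverse $P-PM(1+PM)^{-1}P$ of the eliminated part. By block inversion they hold for $K^{-1}$. They hold for $A^{-1}$ by (3.10), (3.11) and Lemma 3.9. Now (3.14) proves (a).

(b) The conditioning event has probability at least $p^2$, so events of high probability remain so. With probability $1-o(1)$ there is no other very weak edge within distance $2R_1$ of the origin. Then the cell $Q_0$ of the origin is simple.

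We repeat the construction with one change. We declare the tuning edge of $Q_0$ active, set $\xi_{Q_0}=0$, call its index $0$, and never eliminate it. This alters one term in each concentration estimate, by an amount within the stated errors.

The index $0$ forms a block by itself at stages 0 and 1. At each later step there are $\tilde O(1)$ indices within linking distance of it, and each is kept with probability $\prec\vartheta$. So with probability $1-o(1)$ it remains a block by itself, and it satisfies (P3) like a clean index.

Let $q$ solve $q_0=1$ and $(Kq)_j=0$ for $j\ne0$. Direct substitution shows that
$$\psi_\lambda=\lambda A^{-1}\sum_jq_ju_j .$$
The restriction of $q$ to $X_k$ solves the same system with $K^{(k)}$. At the last stage, the expansion from (a) gives
$$\mathbb E\sum_{j\in X_{k_*}\setminus\{0\}}|q_j|^s\le\sum_{m\ge1}(2\zeta)^m\le4\zeta .$$
So with probability at least $1-4\sqrt\zeta$ these entries have $\ell^1$ norm at most $\sqrt\zeta$.

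The entries eliminated at step $k$ are obtained by applying $-PM(1+PM)^{-1}$ to $q|_{X_{k+1}}$. Their $\ell^1$ norm is $\prec\|q|_{X_{k+1}}\|_1$, and their $\ell^\infty$ norm is $\prec\vartheta\|q|_{X_{k+1}}\|_1$. There are boundedly many steps. Hence
$$\|q\|_1\prec1,\qquad\|(q_j)_{j\ne0}\|_2\le\sqrt\zeta+o(1).$$

Finally, insert (3.10) into the formula for $\psi_\lambda$. By (3.9), the local term with $j=0$ is $\delta_0+\tilde O(p^{1-\eta/4})$. The other local terms vanish on $Q_0$. Their sum has norm at most $C\|(q_j)_{j\ne0}\|_2$, by (3.9) and because $A_Q=-\lambda$ on resonant cells.

The remaining term is $\lambda\Pi^*f$ with $f\prec\sum_j|q_j|g_1(\cdot,j)$. By (3.3), (3.11) and Lemma 3.9, its $\ell^1$ norm is $\prec1$ and its $\ell^\infty$ norm is $\prec\vartheta$. On $Q_0$ it is $\tilde O(p)$. Thus $\|\psi_\lambda-\delta_0\|_2\le C\sqrt\zeta+o(1)$, and $\psi_\lambda-\delta_0\prec p^{1-\eta/4}$ on $Q_0$. Choosing $c$ small proves (b). ∎

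## 4 Proof of the main theorem

We return to $\mathbb Z^d$ and write $H^{\mathbb T}$ for the operator on the torus. In this section $s=\gamma/4$.

**Lemma 4.1.** *Let $\lambda$ be good and $p$ small. For $n\ge p^{-2}$ and $x\in B_{n-\sqrt n}$,*
$$\mathbb E\|(H_n-\lambda)^{-1}\delta_x\|_2^s\le p^{-C}.$$
*Almost surely, $(H-\lambda)f=\delta_x$ has an exponentially decaying solution, and its norm obeys the same bound.*

*Proof.* Let $\nabla f=(\langle b_e,f\rangle)_e$ for $f\in\ell^2(B_n)$, where $e$ runs over the edges touching $B_n$. Put $T=(\operatorname{diag}r-\lambda^{-1}\nabla\nabla^*)^{-1}$. The Woodbury formula gives
$$(H_n-\lambda)^{-1}=-\lambda^{-1}-\lambda^{-2}\nabla^*T\nabla,\qquad T=w-w\nabla(H_n-\lambda)^{-1}\nabla^*w ,$$
where $w$ acts by multiplication. By (3.2), $\mathbb E|T(e,e')|^{4s}\le C$, even if we average only over $r_e$ and $r_{e'}$. The same statements hold on the torus.

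Fix edges $e,e'$ such that $e$ is at distance more than $2L$ from $e'$ and from $B_n^c$. Build a torus from the conductances in the cube $B$ of side $L$ centered at $e$. Truncate $T^{\mathbb T}\delta_e$ at distance $L/4$ from $e$ and apply $T^{-1}$. The result is $\delta_e+\varphi$, where $\varphi$ is supported near the truncation and depends only on the conductances in $B$. Hence
$$T(e',e)=-\sum_iT(e',i)\varphi(i).$$
By Proposition 3.5(a) and the bound on the $4s$th moments, $\mathbb E|\varphi(i)|^{3s}=O(p^q)$ for every $q$.

Resample the resistances in $B$ independently, and mark the new environment by a hat. Then
$$T(e',i)=\hat T(e',i)+\sum_{j\subset B}\hat T(e',j)(\hat r_j-r_j)T(j,i).$$
The factor $\hat r_j$ is removed by the identity $\hat T(e',j)\hat r_j=\lambda^{-1}(\hat T\nabla\nabla^*)(e',j)$. Condition on the new environment, and apply Hölder's inequality to the three factors $\varphi(i)$, $r_j$ and $T(j,i)$. Since $\mathbb Er^{3s}<\infty$ and $\hat T$ has the law of $T$, for small $p$ we obtain
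$$\mathbb E|T(e',e)|^s\le\tfrac12\max_{|j-e|\le L}\mathbb E|T(e',j)|^s .$$
Iteration gives
$$\mathbb E|T(e',e)|^s\le C\,2^{-\min\{|e-e'|,\operatorname{dist}(e,B_n^c)\}/L}.$$
Summation over $e'$ proves the first claim, because $L\le n^{1/4}$.

For fixed $x$ and large $n$, the same bound holds for the $\ell^1$ norm with weight $e^{|\cdot-x|/(5L)}$. By Fatou's lemma, these weighted norms almost surely stay bounded along a subsequence. A pointwise limit along it is the required solution. ∎

By Fubini's theorem, almost every $\lambda$ is almost surely not an eigenvalue of $H$ or $H^\circ$. For such $\lambda$, the resolvent notation refers to the unique $\ell^2$ solution.

**Lemma 4.2.** *For almost every good $\lambda$, Proposition 3.5(b) holds for $H_n$ with $p^{-2}\le n\le\infty$, at any site $z\in B_{n-2\sqrt n}$ in place of the origin. Its three error bounds are doubled.*

*Proof.* Build the torus around $z$, let $f=(H^{\mathbb T}-\lambda)^{-1}b$, and truncate $f$ at distance $L/4$. Proposition 3.5(a), Lemma 4.1 and Markov's inequality show that w.h.p.
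$$\|(H_n-\lambda)^{-1}b-f\|_2\le e^{-\Lambda^2/5}.$$
For both operators,
$$(H^\circ-\lambda)^{-1}b=\frac{(H-\lambda)^{-1}b}{1-w_e\langle b,(H-\lambda)^{-1}b\rangle}.$$
On the torus, the reciprocal of the denominator equals $1+(w_e/w^*)\langle b,\psi_\lambda\rangle$. This is bounded on the event in Proposition 3.5(b). So the two versions of $\psi_\lambda$ differ by at most $e^{-\Lambda^2/6}$. ∎

We need the following facts on rank-one perturbations [SW86]. Let $H'$ be bounded and self-adjoint, and let $\mu_t$ be the spectral measure of $b$ for $H'+tbb^*$.

- For every Borel set $\mathcal B$, we have $\int_{\mathbb R}\mu_t(\mathcal B)\,dt=|\mathcal B|$.
- Suppose that $\mathcal B$ contains no eigenvalue of $H'$, and that $(H'-\lambda)f_\lambda=b$ has a solution in $\ell^2$ for every $\lambda\in\mathcal B$. Then for $t\ne0$ the measure $\mu_t$ is pure point on $\mathcal B$. Its atoms are the $\lambda$ with $t\langle b,f_\lambda\rangle=-1$. They are simple eigenvalues with eigenvector $f_\lambda$.

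Define $\mathcal I$ as the set of all good energies in the interiors of all windows. Here $\eta$ runs through a sequence tending to zero, and $p$ runs through the lines that are small enough for Lemma 4.1. This set is open by Lemma 3.4.

**Part (i).** Fix an edge $e$. By Lemma 4.1 and Fubini's theorem, almost surely $(H-\lambda)f=b_e$ has an exponentially decaying solution for almost every $\lambda\in\mathcal I$.

Fix such an environment and vary $w_e$. By the two facts above, for almost every value of $w_e$ the vector $\mathbf 1_{\mathcal I}(H)b_e$ lies in the closed span of exponentially decaying eigenvectors. The law of $w_e$ is absolutely continuous, so this holds almost surely. The vectors $b_e$ span a dense subspace of $\ell^2(\mathbb Z^d)$. Gram–Schmidt orthogonalization in each eigenspace proves (i).

**Part (ii).** Let $\varepsilon$ be small. Condition on a typical pattern at the origin, with sum $p$, and on its variables $J$. Fix a window $W$.

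Let $\mathcal B$ be the set of $\lambda\in W\cap\mathcal I$ that are not eigenvalues of $H^\circ$ and for which $\psi_\lambda$ satisfies the bounds of Lemma 4.2. This set does not depend on $w_e$. By Lemmas 3.4 and 4.2, $\mathbb E|W\setminus\mathcal B|\le3\varepsilon|W|$.

An energy $\lambda\in\mathcal B$ is an eigenvalue of $H^\circ+tbb^*$ exactly when
$$t=-w^*/\langle b,\psi_\lambda\rangle=w^*+O(p^{2-\eta/2}).$$
For $w_e=t$ this means that $\pi_0=\lambda+o(|W|)$. The eigenvector is $\psi_\lambda$, which is within $2\varepsilon$ of $\delta_0$.

Two such vectors cannot be orthogonal. Hence $\mu_t$ has at most one atom in $\mathcal B$, and its weight is
$$\langle b,\psi_\lambda\rangle^2/\|\psi_\lambda\|_2^2\le1+5\varepsilon .$$
By spectral averaging, the values of $t$ that produce such an atom have measure at least $|\mathcal B|/(1+5\varepsilon)$. Call the other values of $t$ *bad*. The bad values for which $\pi_0\in W$ thus have measure at most $|W\setminus\mathcal B|+6\varepsilon|W|$.

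The conditional density of $w_e$ is at most $1/(p^2h)$. By (3.4), $\pi_0\in W$ requires $y/8d\le h\le2y$. Therefore
$$\mathbb P[\pi_0\in W,\ w_e\text{ is bad}]\le C\varepsilon\,\mathbf 1\{y/8d\le h\le2y\}.$$
The sum over the dyadic values of $y$ is at most $C\varepsilon$.

Given the pattern, $\pi_0$ lies in no window only if $h\le2p^{-\eta}$, which has probability at most $C\eta$. Sum over the typical patterns with entries at most $a$, and use Lemma 3.1(a) and $F_\pi(a)\asymp\rho(a)$. Given $\pi_0\le a$, an eigenvector with $\psi(0)^2\ge1-C\varepsilon$ and eigenvalue $(1+o(1))\pi_0\in\mathcal I$ then exists with probability at least $1-C(\varepsilon+\eta)-o(1)$. Since $\varepsilon$ and $\eta$ are arbitrary, (ii) follows. ∎

## 5 Asymptotics of the eigenvalue counts

It remains to show that the eigenvectors just constructed exhaust the low spectrum.

**Lemma 5.1.** *For every $\varepsilon\in(0,1)$, we have $N([0,a])\le F_\pi((1+2\varepsilon)a)+o(\rho(a))$ as $a\downarrow0$.*

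*Proof.* Put $p=a$ and consider the torus of side $\lceil1/a\rceil$. Use Neumann bracketing, and pass from Neumann to periodic boundary conditions by a perturbation of finite rank. This bounds $N([0,a])$ by the expected number of eigenvalues at most $a$ per site of the torus, plus $O(a)=o(\rho)$.

Construct the cells as in Section 3.2; this does not require $p$ to be a line. Write $f=f_1+f_2$, where $f_2$ is the harmonic extension of $f|_{\mathscr D}$. Then $\langle f,Hf\rangle=\langle f_1,Hf_1\rangle+\langle f_2,Hf_2\rangle$. We impose two kinds of linear conditions.

1. The function $f_1$ is orthogonal to all eigenvectors of the operators $H_Q$ with eigenvalue at most $(1+\varepsilon)a$. By Lemma 3.2, the expected number of these conditions per site is at most $F_\pi((1+2\varepsilon)a)+o(\rho)$.
2. The function $f$ vanishes at one site of $\mathscr D$ in each cube of a covering by cubes of volume about $\Lambda^{-C'}/a$, with $C'$ large. These are $\tilde O(a)=o(\rho)$ conditions per site.

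The first conditions give $(1+\varepsilon)a\|f_1\|_2^2\le\langle f_1,Hf_1\rangle$. The second ones, together with (3.6) and the maximum principle, give $a\|f_2\|_2^2\le o(1)\langle f_2,Hf_2\rangle$. By Cauchy–Schwarz, $a\|f\|_2^2<\langle f,Hf\rangle$ for every nonzero $f$ that satisfies all conditions. The min–max principle proves the lemma. ∎

*Proof of part (iii).* Part (ii) implies
$$N\bigl([0,(1+\varepsilon)a]\cap\mathcal I\bigr)\ge(1-\varepsilon-o(1))F_\pi(a).$$
In particular $N([0,a])\ge\rho(a)/C$.

Fix a small $a_0$. Since $F_\pi(3a_0)\le C\rho(a_0)$, the pigeonhole principle gives $a\in[a_0,2a_0]$ with
$$F_\pi((1+4\varepsilon)a)-F_\pi(a)\le C\varepsilon\rho(a_0).$$
Apply Lemma 5.1 at $(1+\varepsilon)a$ and subtract the lower bound above. For small $\varepsilon$ this yields
$$N([0,a_0]\setminus\mathcal I)\le N\bigl([0,(1+\varepsilon)a]\setminus\mathcal I\bigr)\le(C\varepsilon+o(1))\rho(a_0).$$
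Letting $\varepsilon\downarrow0$ proves (iii). ∎

*Proof of Corollary 2.3.* By Lemma 4.2, the proof of (ii) applies to $H_n$ for $n\ge a^{-3}$, uniformly in the site $z\in B_{n-2\sqrt n}$. The eigenvalues it produces are simple. For $\varepsilon<1/2$, different sites give different eigenvectors.

So the expected number of eigenvalues at most $(1+\varepsilon)a$ whose eigenvector has mass at least $1-\varepsilon$ in one site is at least
$$(1-o(1))F_\pi(a)\,|B_{n-2\sqrt n}| .$$
The upper limit of the expected number per site of all such eigenvalues, concentrated or not, is at most $N([0,(1+\varepsilon)a])$. We conclude as in part (iii), noting that the numerator in the corollary only increases when $\varepsilon$ decreases. ∎

## A Appendix

Here we verify (3.9), (3.11) and (3.12).

Let $B$ be a Laplacian on $Q\cup\partial Q$ with $B_Q$ invertible. Its harmonic extension $\mathsf P=-B_Q^{-1}B_{Q,\partial Q}$ is a stochastic matrix, and its Schur complement on $\partial Q$ is again a Laplacian. If we add a matrix $E$ supported in $Q$, then
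$$\mathsf P\ \text{ becomes }\ (1+B_Q^{-1}E)^{-1}\mathsf P,\qquad\text{and the Schur complement gains }\ \mathsf P^*E(1+B_Q^{-1}E)^{-1}\mathsf P .\tag{A.1}$$

For a resonant cell, $A_Q=-\lambda$ and $A_{Q,\partial Q}=0$, so there is nothing to prove.

For another non-simple cell, let $B$ consist of the edges touching $Q$, and let $\mathcal L_Q$ be its Schur complement. Take $E=-\lambda$. The matrix
$$\lambda(1-\lambda H_Q^{-1})^{-1}=(1/\lambda-H_Q^{-1})^{-1}$$
has norm $1/\Delta_Q$, and $A_Q^{-1}=-\lambda^{-1}+\lambda^{-2}(1/\lambda-H_Q^{-1})^{-1}$. The claims follow from (A.1).

Now let $Q$ be simple, with trap $z$ and tuning edge $e=\{z,x\}$. All neighbors of $z$ lie in $Q$. Put
$$w'=\sum_{x'\sim z,\ x'\ne x}w_{zx'}\delta_{x'},\qquad\mu=(w^*\delta_x+w')/\lambda .$$
Then $\mu$ is a probability vector on the neighbors of $z$. It differs by $O(p^{1-\beta})$ from $\mu^0=\sum_{x'\sim z}(v_{zx'}/p)\delta_{x'}$. Since $A^\circ(z,z)=-w^*$, we have $A^\circ\delta_z=\lambda(u-\mu)$. Thus
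$$(A_Q^\circ)^{-1}u=\delta_z/\lambda+(A_Q^\circ)^{-1}\mu .\tag{A.2}$$

Eliminate $z$ first. What remains on $Q\setminus\{z\}$ is the Laplacian $B$ of the other edges touching $Q$, plus
$$E=-\lambda+\operatorname{diag}w'+w'w'^*/w^*=\tilde O(p).$$
As in Lemma 3.2, $\|B_{Q\setminus\{z\}}^{-1}\|\prec p^{-\eta/4}$. Let $\mathcal L_Q$ be the Schur complement of $B$, and put $\phi_Q^0=\mathsf P^*\mu^0$.

If $(A^\circ f)(z)=0$, then $f(z)=-\langle w',f\rangle/w^*$, which is $\prec\max_{x'\sim z}|f(x')|$. Together with (A.1), this gives
$$(A_Q^\circ)^{-1}\mu\prec p^{-\eta/4},\qquad(A^\circ_Q)^{-1}A^\circ_{Q,\partial Q}\prec1,\qquad\phi_Q-\phi_Q^0\prec p^{1-\beta}+p^{1-\eta/4}.$$
It also shows that the contribution of $Q$ to the Schur complement of $A^\circ$ is $\mathcal L_Q+\tilde O(p)$. By (A.2),
$$D_Q=\tilde r-\frac{w^*}{\lambda^2}+\langle\mu,(A_Q^\circ)^{-1}\mu\rangle,\qquad\tilde r-\frac{w^*}{\lambda^2}=\frac{w^*}{w_e}\,\frac{\lambda-\pi_z}{\lambda^2}.$$
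This proves (3.9). It also proves (3.11) and (3.12) when the tuning edge is active.

If the cell is passive, then
$$A_Q^{-1}=(A_Q^\circ)^{-1}-(A_Q^\circ)^{-1}uu^*(A_Q^\circ)^{-1}/D_Q .$$
The last term adds $\phi_Q\phi_Q^*/D_Q$ to the Schur complement, and $\tilde O(1/|D_Q|)$ to $\lambda A_Q^{-1}A_{Q,\partial Q}$. This completes the verification.
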